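# OPTIMAL ERROR EXPONENTS FOR RECONSTRUCTION OF A SIGNAL FROM ONE ADAPTIVE COMPARISON PER SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a signal sampled at equally spaced times, each sample being compared once with a threshold and then lost. The thresholds may depend on earlier outcomes. For bandlimited signals bounded by 1 and sampled at $\lambda$ times the Nyquist rate, known filters yield an error of about $2^{-0.102\lambda}$, while no one-bit code with bounded delay can improve on $2^{-\lambda}$. We show that comparisons attain the worst-case uniform error $2^{-\lambda+O(\sqrt\lambda\log\lambda)}$, using a nonlinear decoder and after an initial period polynomial in $\lambda$. We also treat outcomes corrupted by a memoryless channel, with the thresholds computed from the corrupted outcomes. For every stationary Gaussian sequence with a spectral density, comparison with a posterior quantile attains Shannon's distortion at any rate below capacity, up to a constant factor, on all but a prescribed fraction of the samples. The factor does not depend on the spectrum. No computational efficiency is claimed.

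---

**1. Introduction.** Consider a signal $f(t)$ which can be observed only through the signs $s_k=\operatorname{sgn}(f(k/\lambda)-x_k)$, $k\ge1$, where the threshold $x_k$ is computed from $s_1,\dots,s_{k-1}$. If $f$ were constant, bisection would extract one binary digit from each comparison. But $f$ moves between comparisons, and no sample can be stored or examined twice. In this paper we show that, for bandlimited and other predictable signals, almost the full digit can still be extracted.

The problem goes back to Karr and Serfling (1981), who stressed that in real time one may have only one comparison at each instant. Their adaptive estimator makes $K$ bisections in each of $J$ intervals and has error at most $B2^{-K}+\omega(f;1/J)$, where $B$ bounds $|f|$ and $\omega$ is the modulus of continuity. The second term, due to the motion of $f$, reduces the rate from exponential to polynomial. It is natural to ask how much of the first rate survives when $f$ is very smooth.

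The standard test case is that of bounded bandlimited signals at $\lambda$ times the Nyquist rate. A fixed dither gives error $O(1/\lambda)$; see Cvetković, Daubechies and Logan (2007). Güntürk (2003) obtained the rate $2^{-r\lambda}$ for sigma-delta modulators, which have analog memory, and Deift, Güntürk and Krahmer (2011) raised the exponent to $r\approx0.102$. Their filters give the same exponent in our setting (see Section 2), and we know of no better published one. Adaptive thresholds also give exponential accuracy for sparse vectors measured in random directions; see Baraniuk et al. (2017). On the other hand, the entropy estimates of Kolmogorov and Tikhomirov (1959) show that $r\le1$ for any code. We prove that comparisons attain $r=1-o(1)$ in the worst case, with a nonlinear decoder, unit delay and an initial period $\lambda^6$.

The same question arises in state estimation. An encoder with analog memory can track an observable linear system with bounded disturbances, using $q$ symbols per step, exactly when the product of the moduli of the unstable eigenvalues is less than $q$; see Nair et al. (2007). For a sensor with $q-1$ adjustable thresholds, Casini, Garulli and Vicino (2023) recover this condition for first-order systems. In higher order their sufficient condition is that the nonleading coefficients of the characteristic polynomial have absolute sum less than $q$. For a chain of $d$ integrators this calls for $2^d$ levels. We show that the eigenvalue condition is exact in every order, so that two levels suffice in this example.

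We also deal with unreliable comparisons. For a random sequence, a natural threshold is the posterior median of the next sample. For a constant signal this is the scheme of Horstein (1963), which attains channel capacity; see Shayevitz and Feder (2011). For moving signals, Ribeiro, Giannakis and Roumeliotis (2006) studied a similar rule under a Gaussian approximation, which Sukhavasi and Hassibi (2009) showed to be invalid in general. Zamir, Kochman and Erez (2008) realize the Gaussian rate-distortion function by prediction from a noisy past, but their implementations rely on entropy coding or vector quantization. We show that, for stationary Gaussian sequences with a spectral density, Horstein's rule itself comes within a constant factor of Shannon's bound at any rate below capacity, except on a small fraction of the samples. The factor depends only on that fraction and on the gap to capacity.

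Both arguments measure uncertainty at many resolutions. Roughly, a comparison gains more than the motion of the signal loses at resolutions much finer than the current error. At much coarser resolutions little changes. A net loss is possible only in between, and a suitable weighting of the resolutions makes the gain prevail. The use of volumes of inflated feasible sets at several radii is taken from the work of Liu, Paes Leme and Schneider (2021) on searching for a fixed vector.

The problem is formulated in Section 2. Worst-case bounds for predictable sequences are proved in Section 3 and applied to bandlimited functions in Section 4. Unreliable comparisons are treated in Section 5, and Section 6 contains further comments.

**2. Formulation of the problem.** Let $q\ge2$ be an integer and let $(y_k)$ be an unknown real sequence. A *$q$-level rule* selects thresholds $x_{k1}\le\dots\le x_{k,q-1}$ as functions of $s_1,\dots,s_{k-1}$ and observes
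$$s_k=1+\#\{j:\ y_k>x_{kj}\},\qquad k\ge1 .$$
The case $q=2$ is a single comparison. Logarithms are natural, and the letter $c$ denotes positive constants which may change from line to line.

A *filter* of length $d\ge1$ is a real vector $h=(h_0,\dots,h_d)$ with $h_0=1$. We write $(h*y)_k=\sum_jh_jy_{k-j}$. Let $\mathcal Y(h,\varepsilon,B)$ be the class of sequences $(y_k)_{k>-d}$ satisfying
$$|y_k|\le B\quad(k\le0),\qquad |(h*y)_k|\le\varepsilon\quad(k\ge1). \tag{2.1}$$
The quantities $h,\varepsilon,B$ are known.

The customary way of using (2.1) is as follows. If the last $d$ values are known within $\Delta$, then the next is known within $\varepsilon+\Delta\sum_{j\ge1}|h_j|$. Division into $q$ equal cells restores the accuracy $\Delta$, for a suitable $\Delta$, provided that
$$\sum_{j\ge1}|h_j|<q. \tag{2.2}$$
The filters of Deift, Güntürk and Krahmer satisfy (2.2) with $q=2$, and this gives the exponent quoted above.

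Our objective is to replace (2.2) by $\|h\|_2<q$. The best filters for this norm are described by Szegő's theorem (Grenander and Szegő (1958)): for an even integrable $\varphi\ge0$,
$$\inf_h\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jh_je^{ij\omega}\Big|^2\varphi(\omega)\,d\omega=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log\varphi(\omega)\,d\omega\Big), \tag{2.3}$$
where the infimum is over filters of all lengths.

**3. Approximation of predictable sequences.** The main result of this section is the following.

THEOREM 3.1. *Let $h$ be a filter of length $d$ with $\|h\|_2\le qe^{-\eta}$, where $0<\eta\le1$. Then there are a $q$-level rule and estimates $\hat y_k$, depending only on $s_1,\dots,s_{k-1}$, such that for all $y\in\mathcal Y(h,\varepsilon,B)$ and $k\ge1$,*
$$|\hat y_k-y_k|\le\exp\Big(\frac c\eta\log^2\frac{2d}\eta\Big)\big(\varepsilon+Be^{-\eta k/(4d)}\big). \tag{3.1}$$
*The constant $c$ depends only on $q$.*

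The proof uses a measure of size for convex sets. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and write $|K|$ for volume. For $0<\beta<1$ and a nonempty compact convex set $K$, define
$$\Psi(K)=\frac1{c_\beta}\int_0^\infty\log\frac{|K+r\mathbb B|}{|r\mathbb B|}\;r^{\beta-1}dr,\qquad c_\beta=\int_0^\infty\log\Big(1+\frac1r\Big)r^{\beta-1}dr .$$
This functional is increasing in $K$ and invariant under isometries, and $\Psi(\rho K)=\rho^\beta\Psi(K)$ for $\rho>0$. Also $\Psi(\mathbb B)=n$, so $\Psi$ is finite.

LEMMA 3.1. *For every nonempty compact convex $K$:*

(a) $\Psi(K+\tau\mathbb B)\le\Psi(K)+n\tau^\beta$ *for* $\tau\ge0$;

(b) $\Psi(K)\ge(\tfrac12\operatorname{diam}K)^\beta$;

(c) $\Psi(LK)\le\Psi(K)$ *for every linear map $L$ of norm at most* 1.

PROOF. We may assume $0\in K$. Then $K+(r+\tau)\mathbb B\subset(1+\tau/r)(K+r\mathbb B)$, so
$$|K+(r+\tau)\mathbb B|\le(1+\tau/r)^n|K+r\mathbb B|. \tag{3.2}$$
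This gives (a). If $K$ contains a segment of length $\ell$, then $|K+r\mathbb B|\ge(1+\ell/(2r))|r\mathbb B|$, because a central section of $r\mathbb B$ has area at least $|r\mathbb B|/(2r)$. This gives (b).

For (c) we use the argument of Rogers and Shephard (1958). By the singular value decomposition it suffices to treat the map $L_t$ which multiplies the first coordinate by $t\in[0,1]$. Let $t$ range over $\mathbb R$. The projection of $L_tK+r\mathbb B$ on the other coordinates does not depend on $t$. Above each point of this projection, the upper endpoint of the chord is a maximum of affine functions of $t$, and the lower endpoint is a minimum of such functions. Hence $|L_tK+r\mathbb B|$ is convex in $t$. It is also even, and therefore nondecreasing on $[0,1]$. //

The next lemma is the essential step. It says that one cut into $q$ slices compensates for a stretch by almost $q$, whatever the shape of the set.

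LEMMA 3.2. *Let $0<\delta\le1$ and $1\le\theta\le qe^{-2\delta}$, and put*
$$\Lambda=\frac{2n^2q^2}\delta,\qquad\beta=\frac{\delta}{3(2+\log q\,\log\Lambda)} .$$
*Let $u$ be a unit vector and $Tz=z+(\theta-1)\langle u,z\rangle u$. Then every nonempty compact convex $K$ is the union of $q$ nonempty slices*
$$K^j=\{z\in K:\ \xi_{j-1}\le\langle u,z\rangle\le\xi_j\},\qquad\xi_0\le\dots\le\xi_q,$$
*such that $\Psi(TK^j)\le\Psi(K)$ for each $j$.*

PROOF. Translate $K$ so that $\langle u,K\rangle=[0,w]$. If $w=0$, then $TK=K$ and there is nothing to prove. Otherwise put
$$r_0=\frac{\delta w}{2nq},\qquad r_1=nqw=\Lambda r_0,\qquad R_j(r)=\frac{|TK^j+r\mathbb B|}{|K+r\mathbb B|}.$$
We must choose the slices so that $\int_0^\infty\log R_j(r)\,r^{\beta-1}dr\le0$ for each $j$. Since $T^{-1}\mathbb B\subset\mathbb B$,
$$|TK^j+r\mathbb B|=\theta\,|K^j+rT^{-1}\mathbb B|\le\theta\,|K^j+r\mathbb B|. \tag{3.3}$$

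First consider $r\ge r_0$. By (3.3), $\log R_j\le\log q$. Also $TK\subset K+qw\mathbb B$, so (3.2) gives $\log R_j\le r_1/r$. Use the first bound below $r_1$ and the second above it. Since $\beta<1/2$ and $\Lambda^\beta<3$, any choice of slices satisfies
$$\int_{r_0}^\infty\log R_j(r)\,r^{\beta-1}dr\le r_1^\beta(\log q\,\log\Lambda+2)\le\frac{\delta r_0^\beta}\beta . \tag{3.4}$$

Now consider $r\le r_0$. Let $\nu_r$ be the law of $\langle u,z\rangle$ when $z$ is uniform on $K+r\mathbb B$. If a section of this body orthogonal to $u$ has area $a$, then the body contains two cones on that section with total volume at least $aw/n$. Thus $\nu_r$ has density at most $n/w$. The set $K^j+r\mathbb B$ lies in the part of $K+r\mathbb B$ where $\xi_{j-1}-r\le\langle u,z\rangle\le\xi_j+r$. Since $2nr/w\le\delta/q$, (3.3) yields
$$R_j(r)\le\theta\big(\nu_r[\xi_{j-1},\xi_j]+\delta/q\big). \tag{3.5}$$

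For $\xi\le\xi'$ define
$$\Phi(\xi,\xi')=\int_0^{r_0}\log\big\{\theta(\nu_r[\xi,\xi']+\delta/q)\big\}\,r^{\beta-1}dr,\qquad\Phi^*=-\frac{\delta r_0^\beta}\beta .$$
The function $\Phi$ is continuous, and $\Phi(\xi,\xi)<\Phi^*$. By concavity of the logarithm, any $\xi_0\le\dots\le\xi_q$ satisfy
$$\frac1q\sum_{j=1}^q\Phi(\xi_{j-1},\xi_j)\le\frac{r_0^\beta}\beta\log\frac{\theta(1+\delta)}q<\Phi^*. \tag{3.6}$$

Set $\xi_0=0$, and let $\xi_j$ be the largest $\xi\in[\xi_{j-1},w]$ with $\Phi(\xi_{j-1},\xi)\le\Phi^*$. If $\xi_q<w$, then every term in (3.6) equals $\Phi^*$, which is impossible. Hence $\xi_q=w$ and the slices cover $K$. By (3.5), the integral over $(0,r_0)$ is at most $\Phi^*$ for each slice. Adding (3.4) completes the proof. //

PROOF OF THEOREM 3.1. Put $n=d+1$, $\rho=e^{-\eta/(4d)}$ and $\sigma=\sqrt{2/\eta}$. Introduce the vectors
$$z_k=\big(\rho y_{k-1},\dots,\rho^dy_{k-d},\ \sigma(h*y)_k\big),\qquad a=\big(-h_1\rho^{-1},\dots,-h_d\rho^{-d},\ \sigma^{-1}\big),$$
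and the linear map $Av=(\langle a,v\rangle,v_1,\dots,v_{d-1},0)$. Then
$$y_k=\langle a,z_k\rangle,\qquad z_{k+1}\in\rho Az_k+\sigma\varepsilon\mathbb B. \tag{3.7}$$

Let $\theta^2=1+\|a\|^2$. Since $qe^{-\eta}\ge\|h\|_2\ge1$,
$$\theta^2\le\rho^{-2d}\|h\|_2^2+\eta/2\le q^2e^{-3\eta/2}+\eta/2\le q^2e^{-\eta}.$$
Thus Lemma 3.2 applies with $\delta=\eta/4$ and $u=a/\|a\|$. Moreover
$$\|Av\|^2\le\|v\|^2+\langle a,v\rangle^2=\|Tv\|^2,$$
so $AT^{-1}$ has norm at most 1.

The rule maintains a convex set $K_k$ containing $z_k$. It starts with $K_1=R\mathbb B$, where $R=\sqrt d\,B+\sigma\varepsilon$. At step $k$ it slices $K_k$ by Lemma 3.2 and uses the thresholds $x_{kj}=\|a\|\xi_j$. The outcome shows that $z_k\in K_k^{s_k}$, and by (3.7) we may take
$$K_{k+1}=\rho AK_k^{s_k}+\sigma\varepsilon\mathbb B .$$
Lemma 3.1(a), (c) and Lemma 3.2 give $\Psi(K_{k+1})\le\rho^\beta\Psi(K_k)+n(\sigma\varepsilon)^\beta$. Consequently
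$$\Psi(K_k)\le n(\rho^{k-1}R)^\beta+\frac{n(\sigma\varepsilon)^\beta}{1-\rho^\beta}.$$

Let $\hat y_k$ be the midpoint of the interval $\langle a,K_k\rangle$. By Lemma 3.1(b) and $\|a\|\le q$,
$$|\hat y_k-y_k|\le q\,\Psi(K_k)^{1/\beta}\le q\Big(\frac{2n}{1-\rho^\beta}\Big)^{1/\beta}(\rho^{k-1}R+\sigma\varepsilon).$$
Finally, $1/\beta\le c\eta^{-1}\log(2d/\eta)$ and $1-\rho^\beta\ge\eta\beta/(8d)$, and (3.1) follows. //

Let $M(h)=\prod_i\max(1,|\zeta_i|)$, where the $\zeta_i$ are the zeros of $z^d+h_1z^{d-1}+\dots+h_d$. This is the Mahler measure of $h$. We obtain

COROLLARY 3.1. *Let $\varepsilon>0$. There exist a $q$-level rule and estimates $\hat y_k(s_1,\dots,s_k)$ whose error is bounded uniformly over $k$ and $\mathcal Y(h,\varepsilon,B)$ if and only if $M(h)<q$.*

PROOF. By (2.3) and Jensen's formula, $\inf_g\|g*h\|_2=M(h)$, the infimum being over filters. If $M(h)<q$, choose $g$ with $\|g*h\|_2<q$. Once $k$ exceeds the length of $g$, we have $|(g*h*y)_k|\le\|g\|_1\varepsilon$. The earlier values of $y$ have a known bound, so Theorem 3.1 applies from that time on.

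The converse is the usual volume argument (cf. Nair et al. (2007)). Suppose $M=M(h)\ge q$. Write $h=g'*g$, where the filter $g$, of length $p\ge1$, carries the zeros of modulus greater than 1. The class contains all sequences which vanish for $k\le0$ and satisfy $|g*y|\le\varepsilon/\|g'\|_1$. For these, consecutive blocks of $p$ values obey $v_{i+1}=Gv_i+w_i$. Here $|\det G|=M^p$, and $w_i$ ranges freely over a parallelotope $P$ of positive volume.

Let $F$ be the closure of the set of values of $v_i$ compatible with a given record of outcomes, and let $\ell_i$ be the maximum of $|F|^{1/p}$ over records. The set $GF+P$ is covered by $q^p$ such sets for $v_{i+1}$. The Brunn–Minkowski inequality gives $\ell_{i+1}\ge(M\ell_i+|P|^{1/p})/q$. Hence $\ell_i\to\infty$, and the error cannot be bounded. //

This proves the assertion about linear systems made in the Introduction. Take an observable system with scalar output and known bounds on the disturbances and the initial state. By the Cayley–Hamilton theorem, the output satisfies (2.1), after a shift of index, with $h$ given by the characteristic polynomial. Up to bounded errors, the state is a linear function of the last $d$ outputs, and the output is a linear function of the state. Bounded estimation of the one is therefore equivalent to bounded estimation of the other.

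**4. Approximation of bandlimited functions in $L^\infty$.** Let $S=-S$ be a finite union of compact intervals of total length $2\pi$. The basic example is $S=[-\pi,\pi]$, for which the Nyquist rate is 1. Let $\mathcal B_S$ consist of the real continuous functions $f$ on $\mathbb R$ with $|f|\le1$ whose distributional Fourier transform is supported in $S$. We apply a rule to the samples $y_k=f(k/\lambda)$. In this section $c$ and $\lambda_0$ depend only on $S$ and $q$.

THEOREM 4.1. (a) *For $\lambda\ge\lambda_0$ there are a $q$-level rule and an estimator $\hat f(t)$, using only the outcomes obtained up to time $t+1$, such that*
$$\sup_{f\in\mathcal B_S}\ \sup_{t\ge\lambda^6}|\hat f(t)-f(t)|\le q^{-\lambda}\exp\big(c\sqrt\lambda\log\lambda\big). \tag{4.1}$$

(b) *Suppose that a deterministic encoder, even one which knows all of $f$, emits one of $q$ symbols at each time $k/\lambda$, $k\ge1$. Suppose that $\hat f(t)$ is determined by the symbols emitted up to time $t+t_1$. Then for any finite $t_0,t_1\ge0$,*
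$$\sup_{f\in\mathcal B_S}\ \sup_{t\ge t_0}|\hat f(t)-f(t)|\ge q^{-\lambda}.$$

For the proof we need a filter of polynomial length. We obtain it by truncating an outer function, as in the classical proof of (2.3).

LEMMA 4.1. *For $\lambda\ge\lambda_0$ and $0<\alpha\le\log q$ there is a filter $h$ of length $d=\lceil\lambda^5\rceil$ such that $\|h\|_2\le e^\alpha$ and*
$$|(h*y)_k|\le c\lambda^6e^{-\alpha\lambda}\qquad\text{for all }f\in\mathcal B_S\text{ and all }k.$$

PROOF. For $i=1,2$ let $E_i$ be the $i\lambda^{-2}$-neighborhood of $S/\lambda$. For large $\lambda$ these sets lie in $(-1,1)$, and $\mu=|E_2|/(2\pi)$ satisfies $\lambda-c\le1/\mu\le\lambda$. For $|z|<1$ define
$$F(z)=\alpha-\frac\alpha{2\pi\mu}\int_{E_2}\frac{e^{i\phi}+z}{e^{i\phi}-z}\,d\phi .$$
Then $F(0)=0$, $\operatorname{Re}F\le\alpha$ and $|F'(z)|\le2\alpha(1-|z|)^{-2}$. The Taylor coefficients of $F$ are real, because $E_2$ is symmetric. Put $\tau=1-\lambda^{-3}$ and
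$$G(\omega)=\exp F(\tau e^{i\omega})=\sum_{j\ge0}g_je^{ij\omega}.$$
We have $g_0=1$, $\sum g_j^2\le e^{2\alpha}$ and $|g_j|\le q\tau^j$.

The Poisson kernel of radius $\tau$ has mass at most $c(1-\tau)\lambda^2=c/\lambda$ outside $[-\lambda^{-2},\lambda^{-2}]$. Hence for $\omega\in E_1$,
$$\log|G(\omega)|\le\alpha-\alpha(1-c/\lambda)/\mu\le-\alpha\lambda+c,\qquad|G'(\omega)|\le c\lambda^6e^{-\alpha\lambda}.$$

Choose a smooth function $\psi$ on the circle, supported in $E_1$ and equal to 1 near $S/\lambda$, with $0\le\psi\le1$ and $|\psi'|\le c\lambda^2$. Let $\tilde g$ be the sequence of Fourier coefficients of $\psi G$. The smooth multipliers $G(-\xi/\lambda)$ and $(\psi G)(-\xi/\lambda)$ agree near $S$, so $g*y=\tilde g*y$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$|(g*y)_k|\le\|\tilde g\|_1\le c\big(\|\psi G\|_\infty+\|(\psi G)'\|_\infty\big)\le c\lambda^6e^{-\alpha\lambda}.$$
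Take $h=(g_0,\dots,g_d)$. The omitted coefficients have absolute sum at most $q\lambda^3e^{-\lambda^2}$, which is absorbed in this bound. //

PROOF OF THEOREM 4.1. (a) Let $\eta=\lambda^{-1/2}\log\lambda$. Apply Lemma 4.1 with $\alpha=\log q-\eta$, and then Theorem 3.1 with $B=1$. For $k\ge\lambda^7/2$ and large $\lambda$ we have $e^{-\eta k/(4d)}\le q^{-\lambda}$, and so
$$|\hat y_k-y_k|\le q^{-\lambda}\exp\big(\eta\lambda+c\eta^{-1}\log^2\lambda\big)\le q^{-\lambda}\exp\big(c\sqrt\lambda\log\lambda\big). \tag{4.2}$$

It remains to interpolate. Let $m=\lfloor\lambda\rfloor$ and write $\lambda t=k+x$, with $k$ an integer and $0\le x<1$. Define $\hat f(t)$ by polynomial interpolation of the values $\hat y_{k+i}$, $-m<i\le m$. Pairing the nodes $i$ and $1-i$ gives
$$\prod_{-m<i\le m}|x-i|=x(1-x)\prod_{i=2}^m\big(i(i-1)+x(1-x)\big)\le2x(1-x)\,m!\,(m-1)! .$$
Since $|x-i|\ge x(1-x)$ and $(m-i)!\,(m+i-1)!\ge m!\,(m-1)!$, each Lagrange basis polynomial has modulus at most 2 at $x$. Interpolation therefore multiplies the bound (4.2) by at most $4m$.

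If $S\subset[-\Omega,\Omega]$, Bernstein's inequality gives $|f^{(2m)}|\le\Omega^{2m}$. The interpolation remainder is then at most $(\Omega/\lambda)^{2m}$, which is less than $q^{-\lambda}$ for large $\lambda$. This proves (4.1).

(b) This is the classical entropy bound. The real trigonometric polynomials of period $L$ with frequencies in $S$ form a space of dimension $m=L+O(1)$. Its unit ball in the uniform norm lies in $\mathcal B_S$. If the error is at most $E$, then the first $\lfloor\lambda(t_0+t_1+L)\rfloor$ symbols divide this ball into sets of diameter at most $2E$. By the isodiametric inequality in a normed space, each has at most $E^m$ times the volume of the ball. Thus $E^mq^{\lambda(t_0+t_1+L)}\ge1$. Letting $L\to\infty$ gives $E\ge q^{-\lambda}$. //

**5. Estimation from unreliable comparisons.** We now take $q=2$ and let the samples $X_1,X_2,\dots$ be square integrable random variables, each with a continuous distribution. The sign of $X_k-x_k$ passes through a memoryless channel with a finite output alphabet. The output $b_k$ has law $P_+$ if $X_k>x_k$, and $P_-$ otherwise. The channel noise is independent of all other variables, and only the $b_k$ are available for choosing thresholds. We write $b^k=(b_1,\dots,b_k)$, and similarly for other sequences.

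Let $C\in(0,\log2]$ be the capacity, attained by the input probabilities $(p,1-p)$ and the output law $Q$. Then $0<p<1$, and both $P_+$ and $P_-$ have relative entropy $C$ with respect to $Q$; see Gallager (1968), Theorem 4.5.1. The *matching rule* chooses $x_k$ so that
$$P\{X_k>x_k\mid b^{k-1}\}=p, \tag{5.1}$$
and uses $x_k$ itself as the estimate of $X_k$. Under this rule the $b_k$ are independent with law $Q$. For exact comparisons, or for symmetric errors, $x_k$ is a posterior median.

Our hypothesis is that $X_k$ could be predicted from its past in white noise. Let $Z_1,Z_2,\dots$ be auxiliary standard normal variables, independent of each other and of everything else, and put $Y_k=X_k+rZ_k$. These variables enter only the analysis. The letter $H$ denotes entropy, discrete or differential as appropriate, and $I$ denotes mutual information.

THEOREM 5.1. *Let $\Theta$ be a random variable with finitely many values. Let $W_1,\dots,W_N$ be functions of $(X^N,\Theta)$ with $N^{-1}\sum EW_k^2\le\varepsilon^2$, where $\varepsilon>0$. Let $0\le\log\theta\le C-\eta$, where $\eta>0$. Suppose that for each $r>0$ and $k\le N$ there is a function $V_k$ of $(\Theta,Y^{k-1})$ such that*
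$$E\big[(V_k-X_k)^2\mid X^N,\Theta\big]\le(\theta^2-1)r^2+W_k^2 . \tag{5.2}$$
*Then for $0<\gamma\le1$ the matching rule satisfies*
$$\frac1N\sum_{k=1}^NP\{|X_k-x_k|>\Gamma\varepsilon\}\le\gamma+\frac{H(\Theta)}{\eta N},\qquad\Gamma=\exp\Big(\frac c\eta\log^3\frac2{\eta\gamma}\Big), \tag{5.3}$$
*where $c$ is an absolute constant.*

The predictors may be nonlinear, and the length of their memory does not enter (5.3). The rule does not observe $\Theta$. For a filter $h$ of length $d<k$, the predictor
$$V_k=-\sum_{j=1}^dh_jY_{k-j} \tag{5.4}$$
satisfies (5.2) with $\theta=\|h\|_2$ and $W_k=(h*X)_k$.

The proof rests on a reduction to one dimension. Let $\kappa$ be an independent index, uniform on $\{1,\dots,N\}$, and put
$$U=X_\kappa-x_\kappa,\quad V=V_\kappa-x_\kappa,\quad Z=Z_\kappa,\quad Y=U+rZ,\quad b=b_\kappa .$$
Then $Z$ is independent of $(U,V,b)$. The variable $b$ has law $Q$, and given $(U,Z)$ its law is $P_{\operatorname{sgn}U}$.

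LEMMA 5.1. *For every $r>0$,*
$$I(b;Y)\le H(Y\mid V)-H(rZ)+H(\Theta)/N .$$

PROOF. We expand the joint entropy of $(\Theta,b^N,Y^N)$ in two orders. All terms are finite. First, conditioning on $X^N$ in the second term below shows that
$$H(\Theta,b^N)+H(Y^N\mid\Theta,b^N)\ge NH(b)+NH(rZ).$$
In chronological order the same entropy equals
$$H(\Theta)+\sum_k\big[H(Y_k\mid\Theta,Y^{k-1},b^{k-1})+H(b_k\mid\Theta,Y^k,b^{k-1})\big].$$
Since $x_k$ is a function of $b^{k-1}$, the $k$th summand is at most
$$H(Y_k-x_k\mid V_k-x_k)+H(b_k\mid Y_k-x_k).$$
The sum is therefore at most $N[H(Y\mid V,\kappa)+H(b\mid Y,\kappa)]$. Dropping the conditioning on $\kappa$ and comparing the two expansions gives the result. //

PROOF OF THEOREM 5.1. Fix $A\ge2$ and $r\ge A\varepsilon$, and put
$$F_-=P\{|U|>r/A\},\qquad F_+=P\{|U|>2Ar\}.$$
An indicator variable of mean $v$ has entropy at most
$$v\log(e/v)\le v\log A+1/A. \tag{5.5}$$

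We first bound $I(b;Y)$ from below. Let $G$ be the indicator of $\{|Z|>A\}$, so that $EG\le A^{-2}$. The event $\{G=0,\ |Y|>Ar\}$ has probability at least $F_+-A^{-2}$. On it $U$ has the sign of $Y$, so the conditional law of $b$ given $(Y,G)$ is $P_+$ or $P_-$. Hence $I(b;Y,G)\ge C(F_+-A^{-2})$, and by (5.5),
$$I(b;Y)\ge I(b;Y,G)-H(G)\ge CF_+-3/A. \tag{5.6}$$

We next bound $H(Y\mid V)$ from above. Let $J$ be the indicator of $\{|U|>r/A\}$. Then
$$H(Y\mid V)\le H(Y\mid V,J)+H(J\mid V).$$
The auxiliary noise is independent of $(X^N,\Theta,b^N)$, so (5.2) remains valid when we condition also on $b^N$. It follows that
$$E[(Y-V)^2J]\le\theta^2r^2F_-+\varepsilon^2,\qquad E[Y^2(1-J)]\le r^2(1+A^{-2})(1-F_-).$$
Apply the Gaussian bound for entropy to $Y-V$ on $\{J=1\}$, and to $Y$ on $\{J=0\}$. This gives
$$H(Y\mid V,J)-H(rZ)\le F_-\log\theta+\frac{\varepsilon^2}{2r^2}+\frac1{2A^2}\le F_-\log\theta+\frac1A. \tag{5.7}$$

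The indicator of $\{|V|>Ar\}$ can differ from $J$ only if $r/A<|U|\le2Ar$ or $|V-U|>Ar/2$. Since $\theta\le2$, we have $E(V-U)^2\le4r^2$. The two indicators therefore differ with probability at most $F_--F_++16A^{-2}$. By (5.5),
$$H(J\mid V)\le(F_--F_+)\log A+7/A. \tag{5.8}$$

Insert (5.6)–(5.8) in Lemma 5.1, and use $F_-\log\theta\le(C-\eta)F_++(F_--F_+)$. With $L=1+\log A$ we obtain
$$\eta F_+\le L(F_--F_+)+\eta\zeta,\qquad\zeta=\frac{11}{\eta A}+\frac{H(\Theta)}{\eta N}. \tag{5.9}$$

Now let $F_j=P\{|U|>(2A^2)^j\varepsilon\}$. For $j\ge1$, the choice $r=A(2A^2)^{j-1}\varepsilon$ turns (5.9) into
$$(L+\eta)(F_j-\zeta)\le L(F_{j-1}-\zeta).$$
Thus $F_j\le\zeta+e^{-j\eta/(2L)}$. Take $A=22/(\eta\gamma)$ and $j=\lceil2L\eta^{-1}\log(2/\gamma)\rceil$. Then $(2A^2)^j\le\Gamma$ for a suitable absolute $c$, and (5.3) follows. //

For Gaussian sequences we can compare the matching rule with arbitrary codes. Let $(X_k)$ be centered, stationary and Gaussian, with spectral density $\varphi$ normalized by $EX_k^2=(2\pi)^{-1}\int_{-\pi}^\pi\varphi>0$. Put
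$$\mathcal I(r)=\frac1{4\pi}\int_{-\pi}^\pi\log\Big(1+\frac{\varphi(\omega)}{r^2}\Big)d\omega .$$
This function decreases continuously from $\infty$ to 0. Let $D(R)$ be Shannon's distortion-rate function. It is the limit, as $N\to\infty$, of the infimum of $N^{-1}\sum E(X_k-\hat X_k)^2$ subject to $I(X^N;\hat X^N)\le NR$.

THEOREM 5.2. *Let $(X_k)$ be as above, let $0<\eta<C$ and $0<\gamma\le1$, and let $\Gamma$ be as in* (5.3), *with a larger absolute constant.*

(a) *If $\mathcal I(r)\le C-\eta$, or if $r^2=D(C-\eta)$, then the matching rule satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^NP\{|X_k-x_k|>\Gamma r\}\le\gamma .$$

(b) *If $\mathcal I(r)\ge C+\eta$, then all estimates $\hat X^N$ obtained by encoding $X^N$ into $N$ uses of the channel, with or without feedback, satisfy*
$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^NP\{|X_k-\hat X_k|>\tfrac12\sqrt\eta\,r\}\ge c\eta^2,$$
*where $c>0$ is absolute.*

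PROOF. Suppose $\mathcal I(r)\le C-\eta$. Applying (2.3) to $\varphi+r^2$, we find a filter $h$, of some length $d$, with
$$E(h*X)_k^2+r^2\|h\|_2^2\le r^2e^{2C-\eta}.$$
Then $\log\|h\|_2\le C-\eta/2$ and $E(h*X)_k^2\le3r^2$. Use (5.4) for $k>d$, and take $V_k=0$ and $W_k=X_k$ for $k\le d$. For large $N$, Theorem 5.1 applies with $\Theta$ constant, $\varepsilon=2r$ and $\eta/2$ in place of $\eta$. This proves the first case of (a).

For any $r$, (2.3) shows that the variance of $Y_k$ given $Y^{k-1}$ decreases to $r^2e^{2\mathcal I(r)}$. Hence $I(X^N;Y^N)\ge N\mathcal I(r)$. On the other hand,
$$I(X^N;Y^N)\le I(X^N;\hat X^N)+\sum_k\big[H(Y_k\mid Y^{k-1},\hat X^N)-H(rZ_k)\big].$$
By the Gaussian bound for entropy, any functions $V_k'$ of $(Y^{k-1},\hat X^N)$ therefore satisfy
$$N\mathcal I(r)\le I(X^N;\hat X^N)+\frac1{2r^2}\sum_kE(X_k-V_k')^2. \tag{5.10}$$

The choice $V_k'=\hat X_k$ gives $\mathcal I(r)\le R+D(R)/(2r^2)$ for all $r$ and $R$. In particular $D(R)>0$, and $\mathcal I(r)\le C-\eta/2$ when $r^2=D(C-\eta)/\eta$. The second case of (a) now follows from the first, since the factor $\eta^{-1/2}$ can be absorbed in $\Gamma$.

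For (b) we may increase $r$ until $\mathcal I(r)=C+\eta$, which is less than 2. With or without feedback, $I(X^N;\hat X^N)\le NC$. Let $V_k=E[X_k\mid Y^{k-1}]$. The variable $X_k-V_k$ is centered Gaussian, and its variance tends to a limit less than $e^4r^2$. Let $V_k'$ be the point of $[V_k-Ar,V_k+Ar]$ nearest to $\hat X_k$. Then
$$|X_k-V_k'|\le\frac{(X_k-V_k)^2}{Ar}+\min\{|X_k-\hat X_k|,\,2Ar\}.$$
If $\ell$ denotes the lower limit in (b), then (5.10) yields
$$\eta\le3e^8A^{-2}+\eta/4+4A^2\ell .$$
Taking $A^2=12e^8/\eta$ gives $\ell\ge c\eta^2$. //

For example, let $\varphi$ equal $\lambda$ on an arbitrary symmetric measurable set of measure $2\pi/\lambda$, and vanish elsewhere. Then $\mathcal I(r)=(2\lambda)^{-1}\log(1+\lambda/r^2)$. Part (a), with $\gamma=1/\lambda$ and $\eta=\lambda^{-1/2}\log^{3/2}\lambda$, gives the error $e^{-C\lambda+o(\lambda)}$ on all but a vanishing fraction of the samples. Part (b), with $\eta$ fixed and small, shows that no code can replace $C$ by a larger exponent.

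The same upper bound holds for individual functions if the rule is randomized.

COROLLARY 5.1. *There are $c$ and $\lambda_0$, depending only on $S$ and $C$, with the following property. For $\lambda\ge\lambda_0$ and each $N\ge\lambda^8$ there is a randomized rule, using only the channel outputs, such that for every $f\in\mathcal B_S$,*
$$\frac1N\sum_{k=1}^NP\Big\{|f(k/\lambda)-x_k|>\exp\big(-C\lambda+c\sqrt\lambda\log^{3/2}\lambda\big)\Big\}\le\frac2\lambda .$$

PROOF. Take $\gamma$ and $\eta$ as in the example. Let $h$ be the filter of Lemma 4.1 with $\alpha=C-\eta$. Put $\Delta=e^{-\alpha\lambda}$ and $\varepsilon=c\lambda^6\Delta$, with $c$ sufficiently large. Round the samples to $\bar y_k=\Delta\lceil y_k/\Delta\rceil$. For $x\in\Delta\mathbb Z$ we have $y_k>x$ if and only if $\bar y_k>x$.

Consider the following finite game. One player chooses a vector $\bar y^N$ arising from $\mathcal B_S$. The other chooses a rule with thresholds in $\Delta\mathbb Z\cap[-4,4]$. The loss is the expected fraction of indices at which the threshold is farther than $\Gamma\varepsilon+\Delta$ from $\bar y_k$. By the minimax theorem it suffices to attain loss at most $2/\lambda$ against each probability law for $\bar y^N$.

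Given such a law, let $X_k=\bar y_k+u_k$, where the $u_k$ are uniform on $[0,\Delta]$ and independent of each other and of $\bar y^N$. Let $\Theta=\bar y^d$, so that $H(\Theta)\le c\lambda^6$. Use $V_k=\bar y_k$ for $k\le d$ and (5.4) for $k>d$. Lemma 4.1 and the bound $\|h\|_1\le2\sqrt{d+1}$ show that (5.2) holds with $|W_k|\le\varepsilon$. The right side of (5.3) is at most $2/\lambda$ for large $\lambda$.

Now $X_k>x_k$ is equivalent to $\bar y_k>x_k'$, where $x_k'=\Delta\lfloor(x_k-u_k)/\Delta\rfloor$. Also $|\bar y_k-x_k'|\le|X_k-x_k|+\Delta$. Moving $x_k'$ to the nearest admissible threshold neither changes the outcome nor increases the error. Some fixed value of $u^N$ therefore gives a rule with the required loss. Since $\Gamma\varepsilon+2\Delta$ has the stated size, the proof is complete. //

**6. Complements.** We first mention two extensions. In the proof of Theorem 3.1, the functional $\Psi$ depends only on $d$, $q$ and $\eta$. The theorem therefore holds when the filter changes with $k$ in a known way, provided that each filter has length $d$ and norm at most $qe^{-\eta}$. Also, if the samples are perturbed by at most $\Delta$ before comparison, the perturbed sequence lies in $\mathcal Y(h,\varepsilon+\|h\|_1\Delta,B+\Delta)$. Thus (4.1) can be maintained, with a larger $c$, under arbitrary perturbations of size $q^{-\lambda}$.

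We conclude with some limitations. The rules use thresholds of exponentially fine precision, and they require the calculation of volumes or posterior quantiles. We have not studied their computational cost. Theorem 4.1 does not settle the best exponent for sigma-delta modulation, in which the bits must be decoded by a low-pass filter; see Krahmer and Ward (2012) for lower bounds in that model. Theorem 5.2(a) controls the frequency of large errors and gives no bound on the mean square error. Finally, we do not know whether the factor $\exp(c\sqrt\lambda\log\lambda)$ in (4.1) can be replaced by a power of $\lambda$ or by a constant.
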